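\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IG}{\mathit{IG}}
\newcommand{\IGd}{\widetilde{\mathit{IG}}}
\newcommand{\Sd}{\tilde{\Sigma}_p}

\begin{document}

\title{Sharp Limits on the Benefit of Derivatives in Squared Exponential Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Limits on the Benefit of Derivatives}
\institute{}
\maketitle

\begin{abstract}
Observing gradients raises the information gain of a Gaussian Process and lowers its predictive covariance. We prove converses to both facts for the squared exponential kernel with unit prior variance and length scales $\ell_1,\dots,\ell_d$. They hold for every design and every common noise level of values and derivatives. Gradients multiply the information gain by at most $1+\max\{d,\sum_j\ell_j^{-2}\}$, and this constant is optimal. The predictive covariance with gradients dominates, up to the factor $\min\{1,\min_j\ell_j^2\}$, the entrywise square of the covariance without gradients at length scales $\sqrt2\,\ell_j$. The exponent two is optimal, and so is the stretch $\sqrt2$ when $d\ge2$. We use the first bound to correct a greedy guarantee for active learning with derivatives.
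\end{abstract}

\section{Introduction}

Batch Active Learning (BAL) chooses several inputs per round at which to query an unknown function. When a query also returns a gradient, a Gaussian Process (GP) model can use it directly. Yu et al.~\cite{yu} proposed such a scheme, \emph{BALGPD}, and supported it with two comparisons at a common set of inputs. Writing a tilde for the model with gradients, these are
\begin{equation}\label{eq:source}
\IGd\ \ge\ \IG \qquad\text{and}\qquad \Sd\ \preceq\ \Sigma ,
\end{equation}
for the information gain and the predictive covariance matrix \cite[Prop.~1 and Thm.~1]{yu}. Neither inequality says how large the improvement can be.

One might guess that $d+1$ numbers per query carry at most $d+1$ times the information of one. This reasoning is not valid, because derivatives at nearby inputs can be much less correlated than values. For Mat\'ern kernels the ratio is in fact unbounded. We show that the guess is nevertheless correct for the squared exponential kernel with unit length scales, at every design and every noise level. The reason is an exact trace identity. The second comparison is more delicate. For $d\ge2$ the variance with gradients can tend to zero while the variance without them stays positive, so there is no converse at a common length scale. A converse appears when the model without gradients is stretched by $\sqrt2$, and for no smaller stretch.

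Our contributions are listed below. Unless stated otherwise, they concern the squared exponential kernel with unit prior variance, fixed hyperparameters and a common noise variance, as in the analysis of \cite{yu}.
\begin{itemize}
\item We determine the range of $\IGd/\IG$ over all designs and noise levels. Its supremum is $1+\max\{d,\sum_j\ell_j^{-2}\}$ and its infimum is $1$. We extend the upper bound to normalised derivatives of any order. We also show that no other normalised scale mixture of Gaussian kernels satisfies the bound $d+1$.
\item We bound $\Sd$ from below in the L\"owner order by a multiple of an entrywise square, and give examples showing that the exponent and (for $d\ge2$) the stretch are optimal.
\item We show that with $N$ single-point queries, the worst-case fraction of the maximum information gain collected by \emph{BALGPD} is exactly $1/N$, whereas \cite{yu} uses $1-1/e$. Our first bound supplies a valid guarantee that depends only on $d$ and the length scales.
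\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:theory} states the bounds, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:discussion} concludes. Complete proofs are in the supplementary materials after the references.

\section{Related Work}\label{sec:related}

Conditioning a GP on derivatives is classical (e.g.~\cite{solak}). Wu et al.~\cite{wu} showed that gradients do not decrease the value of information in Bayesian optimisation, and Wu et al.~\cite{wuhess} added Hessians. Other work addresses the cost and conditioning of the enlarged covariance matrix (e.g.~\cite{eriksson,marchildon,seung}). In nonparametric regression, Hall and Yatchew~\cite{hall} and Dai and Chien~\cite{dai} proved that derivative data can improve rates of convergence. These results are asymptotic and assume well-spread designs. We know of no earlier converse to either part of \eqref{eq:source} that is uniform over designs. Such uniformity matters in active learning, where the design may be highly clustered.

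For observations of values only, the information gain was bounded by Seeger et al.~\cite{seeger} and Srinivas et al.~\cite{srinivas}. The sharpest results we know on the cube are those of Janz et al.~\cite{janz}. They showed that the maximum information gain has order $(\log N)^{d+1}/(\log\log N)^d$ for the squared exponential kernel and order $N^{d/(2\nu+d)}$ for Mat\'ern kernels. Their bounds concern the best design and match up to unspecified constants, so they cannot detect a factor such as $d+1$. Our Proposition~\ref{prop:convex} finds the leading constant both with and without gradients.

Several ideas in our proofs are borrowed. The raising and lowering operators behind Theorem~\ref{thm:higher} are those of Bargmann~\cite{bargmann}, and taking the trace of a self-commutator on a finite-dimensional subspace is in the spirit of Berger and Shaw~\cite{berger}. Theorem~\ref{thm:cov} combines Aronszajn's theorem on products of kernels~\cite{aronszajn} with the familiar fact that squaring a function doubles its zeros. In one-dimensional noise-free sampling, the corresponding exchange between multiplicity and density is well understood (e.g.~\cite{grochenig}). The curve in Theorem~\ref{thm:curve} is related to Zhu's one-variable examples of Fock space zero sets whose union is not a zero set~\cite{zhu}.

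\section{Batch Active Learning in GP Regression}\label{sec:model}

Let $f\sim\mathcal{GP}(0,k)$ on $\R^d$, where
\[
k(x,x')=\exp\left(-\tfrac12(x-x')^T\Lambda^{-1}(x-x')\right),\qquad \Lambda=\diag(\ell_1^2,\dots,\ell_d^2).
\]
Any other prior variance reduces to this one by rescaling the outputs. We call $u=\Lambda^{-1/2}x$ the \emph{scaled coordinates}, and put
\[
\kappa=\sum_{j=1}^d\ell_j^{-2},\qquad C_\Lambda=1+\max\{d,\kappa\},\qquad c_\Lambda=\min\{1,\ell_1^2,\dots,\ell_d^2\}.
\]
If all length scales are at least one, then $C_\Lambda=d+1$ and $c_\Lambda=1$. Only Section~\ref{sec:kernels} uses other kernels.

\subsection{Gaussian Process Regression with Derivatives}

A \emph{design} is a list $X=(x_1,\dots,x_N)$ of $N\ge1$ points, with repetitions allowed. At each point we observe either $f$ alone, or $f$ and its $d$ partial derivatives. Every observed number carries independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. The prior covariance matrices of the noise-free observations are $K$, of size $N$, and $\tilde K$, of size $N(d+1)$.

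For a batch $z_1,\dots,z_n$ of test points, $\Sigma$ and $\Sd$ denote the predictive covariance matrices of $f(z_1),\dots,f(z_n)$ without and with gradients. We write $\Sigma_\theta$ for the matrix without gradients when all length scales are multiplied by $\theta>0$, the design and the noise being unchanged. Thus $\Sigma_1=\Sigma$. For a single test point $x$ we write the variances as $\tilde V(x)$ and $V_\theta(x)$.

\subsection{The Active Learning Algorithm}

In each round, \emph{BALGPD} selects a batch from a compact domain $\mathcal X$ that maximises the determinant, the trace or the largest eigenvalue of $\Sd$. It then observes values and gradients there. For $n=1$ all three criteria select a maximiser of $\tilde V$. So does the rule
\begin{equation}\label{eq:rule}
\text{maximise }\det(\sigma^2I+\Sd)\text{ over }\mathcal X^n ,
\end{equation}
which is D-optimality for the noisy outputs. Hyperparameters are held fixed throughout.

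\section{Theoretical Analysis}\label{sec:theory}

We treat the two comparisons in \eqref{eq:source} in turn.

\subsection{Information Gain}

\begin{definition}
The information gains of a design without and with gradients are
\[
\IG(X)=\tfrac12\log\det(I+\sigma^{-2}K),\qquad \IGd(X)=\tfrac12\log\det(I+\sigma^{-2}\tilde K).
\]
Their maxima over $X\in\mathcal X^N$ are $\gamma_N$ and $\tilde\gamma_N$. With $M=K+\sigma^2I$, the effective dimension is $p(X)=\tr(M^{-1}K)$.
\end{definition}

The following identity measures how uncertain the derivatives remain once the values have been observed.

\begin{lemma}\label{lem:trace}
Let $S_j$ be the covariance matrix of the $N$ noisy observations of $\partial_jf$, conditional on the $N$ noisy values. For every design,
\[
\tr(M^{-1}S_j)=N+(\ell_j^{-2}-1)\,p(X).
\]
\end{lemma}

When $\ell_j=1$ the trace equals $N$, wherever the points lie. This leads to our first converse.

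\begin{theorem}\label{thm:ig}
For every design and every $\sigma>0$,
\begin{equation}\label{eq:ig}
\IGd(X)\ \le\ (d+1)\,\IG(X)+\tfrac12(\kappa-d)\,p(X)\ \le\ C_\Lambda\,\IG(X).
\end{equation}
In particular, $\tilde\gamma_N\le C_\Lambda\gamma_N$ for every $N$ and every compact domain.
\end{theorem}

\begin{proof}[Sketch]
The matrix $M^{-1}S_j$ differs from $I+(\ell_j^{-2}-1)M^{-1}K$ by a commutator, which gives the lemma. The theorem follows by bounding a log-determinant by a trace. See Section~\ref{app:ig}.
\end{proof}

\begin{remark}
Subadditivity of information does not give \eqref{eq:ig}. For $d=\ell_1=1$ and two points at distance one, the two derivatives are independent and the two values are correlated. The derivatives alone are then more informative than the values alone.
\end{remark}

The case $\Lambda=I$ is the first step in a chain of inequalities. For a multi-index $\alpha$, define the \emph{normalised derivative}
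\[
H_\alpha f(x)=\frac1{\sqrt{\alpha!}}\ \partial_u^\alpha\Big[e^{\|u\|^2/2}f(x+\Lambda^{1/2}u)\Big]_{u=0}.
\]
The first few are $f$, $\ell_j\partial_jf$ and $(\ell_j^2\partial_j^2f+f)/\sqrt2$. At a fixed $x$ they are independent standard normal variables, and those with $|\alpha|\le r$ span the same space as the derivatives of order at most $r$. There are $D_r=\binom{r+d-1}{d-1}$ of them with $|\alpha|=r$.

\begin{theorem}\label{thm:higher}
Let $J_r$ be the information gain from observing $H_\alpha f$ for all $|\alpha|\le r$ at every point of a design $X$, each with independent $\mathcal N(0,\sigma^2)$ noise. Put $J_{-1}=0$. Then $(J_r-J_{r-1})/D_r$ is non-increasing in $r\ge0$. Consequently
\[
J_r\le\binom{r+d}{d}\IG(X),
\]
with equality when all design points coincide.
\end{theorem}

\begin{proof}[Sketch]
A trace identity like Lemma~\ref{lem:trace} links consecutive orders, and Jensen's inequality accounts for their different sizes. See Section~\ref{app:ig}.
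\end{proof}

So the information added per observed number never increases with the order of the derivative. Next we consider compact convex domains, the setting of \cite[Thm.~2]{yu}. There the effect of gradients in the long run is decided by the codimension.

\begin{proposition}\label{prop:convex}
Fix $\Lambda$, $\sigma$ and a non-empty compact convex set $\mathcal X\subset\R^d$ of affine dimension $q$. As $N\to\infty$,
\[
\gamma_N\sim\frac{(\log N)^{q+1}}{2\,(q+1)!\,(\log\log N)^q},\qquad \frac{\tilde\gamma_N}{\gamma_N}\to d-q+1 .
\]
\end{proposition}

\begin{proof}[Sketch]
Each normal derivative is an independent copy of $f$ on $\mathcal X$. Tangential derivatives do not affect the leading term. See Section~\ref{app:ig}.
\end{proof}

\begin{remark}
Taking $q=d$ and a design that attains $\gamma_N$ gives $\inf_X\IGd(X)/\IG(X)=1$ for every $\Lambda$ and $\sigma$. The first inequality in \eqref{eq:source} therefore cannot be improved by any constant factor.
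\end{remark}

Theorem~\ref{thm:ig} also yields a guarantee for exploration, although the selection rule ignores the uncertainty of the gradients.

\begin{corollary}\label{cor:greedy}
Let $X_t$ be the design after $t$ rounds of rule~\eqref{eq:rule}, including any initial points. Then
\[
\IGd(X_t)\ \ge\ (1-e^{-1})\,\gamma_{nt}\ \ge\ \frac{1-e^{-1}}{C_\Lambda}\,\tilde\gamma_{nt}.
\]
For $n=1$ this covers \emph{BALGPD} under all three criteria.
\end{corollary}

\subsection{Lower Bound on the Predictive Covariance Matrix}

Write $A\circ B$ for the entrywise product of two matrices.

\begin{theorem}\label{thm:cov}
For every design, every $\sigma>0$ and every batch of test points,
\begin{equation}\label{eq:cov}
\Sd\ \succeq\ c_\Lambda\ \Sigma_{\sqrt2}\circ\Sigma_{\sqrt2}.
\end{equation}
In particular, $\tilde V(x)\ge c_\Lambda V_{\sqrt2}(x)^2$ for all $x\in\R^d$.
\end{theorem}

\begin{proof}[Sketch]
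The kernel $k$ is the square of the stretched kernel. If a function is small on the design, then its square has small values and small gradients there. See Section~\ref{app:cov}.
\end{proof}

Since \eqref{eq:cov} holds in the L\"owner order, it applies to all three optimality criteria.

\begin{corollary}\label{cor:criteria}
For every design and every batch of size $n$,
\begin{gather*}
\det\Sd\ge c_\Lambda^n(\det\Sigma_{\sqrt2})^2,\qquad
\tr\Sd\ge\frac{c_\Lambda}{n}(\tr\Sigma_{\sqrt2})^2,\\
\lambda_{\max}(\Sd)\ge\frac{c_\Lambda}{n}\lambda_{\max}(\Sigma_{\sqrt2})^2 .
\end{gather*}
\end{corollary}

\section{Extremal Examples}\label{sec:examples}

We now test the bounds on examples that can be analysed exactly. The proofs are in Section~\ref{app:examples}.

\subsection{Repeated Measurements at One Point}

Designs whose points all coincide already give the constant in Theorem~\ref{thm:ig} and the exponent in Theorem~\ref{thm:cov}.

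\begin{proposition}\label{prop:site}
Fix $d$ and $\Lambda$.
\begin{enumerate}
\item[(a)] The supremum of $\IGd(X)/\IG(X)$ over all designs and all $\sigma$ is $C_\Lambda$. If $\kappa\le d$, the supremum over designs is $d+1$ for each fixed $\sigma$.
\item[(b)] Fix $\sigma,\theta,c>0$ and $0<\eta<2$. Then $\tilde V(x)<c\,V_\theta(x)^\eta$ for some design and some $x$.
\end{enumerate}
\end{proposition}

\subsection{Measurements along a Curve}

Suppose that all measurements are taken along a short arc of a bell-shaped curve in the plane, or on the analogous hypersurface in higher dimension.

\begin{theorem}\label{thm:curve}
Let $d\ge2$, $\sigma>0$, $0<\theta<\sqrt2$ and $\frac12<a<\theta^{-2}$. In scaled coordinates, let
\[
\Gamma=\{u\in\R^d:\ u_2=\exp(-au_1^2)\}.
\]
Let $x_1,x_2,\ldots\in\Gamma$ be any sequence whose closure contains a non-empty relatively open subset of $\Gamma$. For the designs $(x_1,\dots,x_N)$ with $N\to\infty$:
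\begin{enumerate}
\item[(a)] without gradients, $V_\theta(x)$ stays bounded away from zero at each $x\notin\Gamma$;
\item[(b)] with gradients, $\tilde V\to0$ uniformly on every compact subset of $\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
The native space at stretch $\theta$ contains a function that vanishes exactly on $\Gamma$. By Carlson's theorem, no non-zero function in the native space of $k$ vanishes there together with its gradient.
\end{proof}

Hence, for $d\ge2$ and $\theta<\sqrt2$, no bound $\tilde V(x)\ge\omega(V_\theta(x))$ with a positive non-decreasing function $\omega$ holds for all designs, even within a small ball. The stretch in Theorem~\ref{thm:cov} is therefore optimal. The choice $\theta=1$, $a=3/4$ compares the two models of \cite{yu} directly. Noisy gradients on an arbitrarily short arc then reveal $f$ on the whole plane, while values on the entire curve leave it uncertain at every point off the curve.

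\subsection{A Run That Never Moves}

The proof of \cite[Prop.~2]{yu} uses the claim that the explored points collect a fraction $1-e^{-1}$ of $\tilde\gamma_N$, citing \cite{nemhauser}. That guarantee requires each step to maximise the increment of $\IGd$, which \emph{BALGPD} does not do. The claim fails for every $N\ge2$.

\begin{proposition}\label{prop:stuck}
Fix $d$ and $N$. Let $X$ consist of an arbitrary first point in $\mathcal X$, followed by $N-1$ rounds of \emph{BALGPD} with $n=1$. The infimum of $\IGd(X)/\tilde\gamma_N$ over $\Lambda$, $\sigma$ and compact convex domains $\mathcal X$ is $1/N$.
\end{proposition}

Some dependence on the length scales in Corollary~\ref{cor:greedy} is thus unavoidable.

\subsection{Other Kernels}\label{sec:kernels}

The inequalities \eqref{eq:source} hold for any sufficiently smooth kernel, but Theorem~\ref{thm:ig} does not. Consider the scale mixtures
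\begin{equation}\label{eq:mixture}
k(x,x')=\mathbb E\,e^{-\tau\|x-x'\|^2/2},\qquad \tau\ge0,\quad\mathbb E\,\tau=1 .
\end{equation}
The normalisation gives $f$ and each partial derivative unit variance. The class includes suitably scaled rational quadratic kernels and Mat\'ern kernels with $\nu>1$.

\begin{proposition}\label{prop:kernels}
Fix $d\ge1$.
\begin{enumerate}
\item[(a)] A kernel of the form \eqref{eq:mixture} satisfies $\IGd(X)\le(d+1)\IG(X)$ for all designs and all $\sigma$ if and only if it is the squared exponential kernel.
\item[(b)] For a Mat\'ern kernel with $\nu>1$, the domain $[0,1]^d$ and fixed $\sigma$, there is $c>0$ such that $\tilde\gamma_N/\gamma_N\ge c\,N^{2d/((2\nu+d)(2\nu+d-2))}$ for all large $N$.
\end{enumerate}
\end{proposition}

\section{Discussion \& Conclusion}\label{sec:discussion}

For the squared exponential kernel with length scales at least one, the comparisons of Yu et al.\ extend to
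\[
\IG\le\IGd\le(d+1)\,\IG,\qquad \Sigma_{\sqrt2}\circ\Sigma_{\sqrt2}\preceq\Sd\preceq\Sigma .
\]
The examples show that the factors $1$ and $d+1$, the square, and (for $d\ge2$) the stretch $\sqrt2$ cannot be improved. The bounds compare the two models at the same inputs, and they apply however those inputs were selected.

We have not determined the best factor in Corollary~\ref{cor:greedy}, the best constant in Theorem~\ref{thm:cov} when some $\ell_j<1$, or the best constant in Theorem~\ref{thm:ig} at a fixed noise level when $\kappa>d$. It would also be useful to know which other kernels admit some finite constant in place of $C_\Lambda$.

\begin{thebibliography}{99}
\bibitem{aronszajn} Aronszajn, N.: Theory of reproducing kernels. Trans. Amer. Math. Soc. 68, 337--404 (1950)
\bibitem{bargmann} Bargmann, V.: On a Hilbert space of analytic functions and an associated integral transform, Part I. Comm. Pure Appl. Math. 14, 187--214 (1961)
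\bibitem{berger} Berger, C.A., Shaw, B.I.: Selfcommutators of multicyclic hyponormal operators are always trace class. Bull. Amer. Math. Soc. 79, 1193--1199 (1973)
\bibitem{boas} Boas, R.P.: Entire Functions. Academic Press (1954)
\bibitem{dai} Dai, X., Chien, P.: Minimax optimal rates of estimation in functional ANOVA models with derivatives. arXiv:1706.00850 (2017)
\bibitem{eriksson} Eriksson, D., Dong, K., Lee, E., Bindel, D., Wilson, A.G.: Scaling Gaussian process regression with derivatives. In: NeurIPS (2018)
\bibitem{grochenig} Gr\"ochenig, K., Romero, J.L., St\"ockler, J.: Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames. Constr. Approx. 51, 1--25 (2020)
\bibitem{hall} Hall, P., Yatchew, A.: Nonparametric estimation when data on derivatives are available. Ann. Statist. 35, 300--323 (2007)
\bibitem{horn} Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press (2012)
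\bibitem{janz} Janz, D., Akhavan, A., Tsybakov, A.B.: Maximum effective dimension and information gain. arXiv:2608.24450 (2026)
\bibitem{marchildon} Marchildon, A.L., Zingg, D.W.: A solution to the ill-conditioning of gradient-enhanced covariance matrices for Gaussian processes. arXiv:2307.05855 (2023)
\bibitem{nemhauser} Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. Math. Program. 14, 265--294 (1978)
\bibitem{seeger} Seeger, M.W., Kakade, S.M., Foster, D.P.: Information consistency of nonparametric Gaussian process methods. IEEE Trans. Inf. Theory 54, 2376--2382 (2008)
\bibitem{seung} Seung, H., Katzfuss, M.: Scalable derivative Gaussian processes via exact gradient reduction. arXiv:2606.02909 (2026)
\bibitem{solak} Solak, E., Murray-Smith, R., Leithead, W.E., Leith, D.J., Rasmussen, C.E.: Derivative observations in Gaussian process models of dynamic systems. In: NIPS (2002)
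\bibitem{srinivas} Srinivas, N., Krause, A., Kakade, S.M., Seeger, M.W.: Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. IEEE Trans. Inf. Theory 58, 3250--3265 (2012)
\bibitem{steinwart} Steinwart, I., Hush, D., Scovel, C.: An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory 52, 4635--4643 (2006)
\bibitem{wendland} Wendland, H.: Scattered Data Approximation. Cambridge University Press (2004)
\bibitem{wuhess} Wu, A., Aoi, M.C., Pillow, J.W.: Exploiting gradients and Hessians in Bayesian optimization and Bayesian quadrature. arXiv:1704.00060 (2017)
\bibitem{wu} Wu, J., Poloczek, M., Wilson, A.G., Frazier, P.I.: Bayesian optimization with gradients. In: NIPS (2017)
\bibitem{yu} Yu, H.S.A., Zimmer, C., Nguyen-Tuong, D.: Batch active learning in Gaussian process regression using derivatives. arXiv:2408.01861 (2024)
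\bibitem{zhu} Zhu, K.: Zeros of functions in Fock spaces. Complex Variables 21, 87--98 (1993)
\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{Details on GP Regression}

We use three standard facts about the native space (reproducing kernel Hilbert space) $\mathcal H$ of a kernel.

\paragraph{Variational formula.}
Suppose that finitely many bounded functionals $L_i$ are observed with noise variance $\sigma^2$. By the Woodbury identity, the predictive covariance function is the reproducing kernel of $\mathcal H$ under the squared norm $Q(g)=\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_i(L_ig)^2$. The predictive variance of a bounded functional $L$ is therefore
\begin{equation}\label{eq:var}
\max_{g\in\mathcal H,\ g\ne0}\ (Lg)^2/Q(g).
\end{equation}
If $g\neq0$ and $L_ig=0$ for all $i$, this variance is at least $(Lg)^2/\|g\|_{\mathcal H}^2$. The last bound also holds for noise-free observations.

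\paragraph{The squared exponential space \cite{steinwart}.}
In scaled coordinates, the native space $\mathcal H_\theta$ at stretch $\theta$ consists of the functions
\begin{equation}\label{eq:fock}
g(u)=e^{-\|u\|^2/(2\theta^2)}\sum_\alpha c_\alpha u^\alpha\quad\text{with}\quad\|g\|_{\mathcal H_\theta}^2=\sum_\alpha\alpha!\,\theta^{2|\alpha|}c_\alpha^2<\infty .
\end{equation}
For $\theta=1$, Cauchy--Schwarz shows that $F(z)=\sum_\alpha c_\alpha z^\alpha$ is entire on $\mathbb C^d$ and satisfies $|F(z)|\le\|g\|_{\mathcal H_1}e^{\|z\|^2/2}$.

\paragraph{Products \cite[Part I, \S8]{aronszajn}.}
Since $k$ is the square of the kernel of $\mathcal H_{\sqrt2}$, restriction to the diagonal maps $\mathcal H_{\sqrt2}\otimes\mathcal H_{\sqrt2}$ into $\mathcal H_1$ and does not increase norms.

\section{Theoretical Analysis}

\subsection{Information Gain}\label{app:ig}

\begin{proof}[Lemma~\ref{lem:trace}]
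Let $U=\ell_j^{-2}\diag(x_{1j},\dots,x_{Nj})$ and $\delta(A)=UA-AU$. The map $\delta$ multiplies the $(a,b)$ entry of $A$ by $\ell_j^{-2}(x_{aj}-x_{bj})$. Differentiating the kernel gives
\begin{align*}
\operatorname{Cov}(\partial_jf(x_a),f(x_b))&=-\delta(K)_{ab},\\
\operatorname{Cov}(\partial_jf(x_a),\partial_jf(x_b))&=\ell_j^{-2}K_{ab}-\delta(\delta(K))_{ab}.
\end{align*}
As $\delta(I)=0$, the antisymmetric matrix $B=\delta(K)$ also equals $\delta(M)$. Gaussian conditioning and $B^T=-B$ give
\[
S_j=\sigma^2I+\ell_j^{-2}K-\delta(B)+BM^{-1}B .
\]
The map $\delta$ obeys the product rule, so $\delta(M^{-1})=-M^{-1}BM^{-1}$ and
\[
\delta(M^{-1}B)=M^{-1}\delta(B)-M^{-1}BM^{-1}B .
\]
Hence $M^{-1}S_j=I+(\ell_j^{-2}-1)M^{-1}K-\delta(M^{-1}B)$. The last term is a commutator and has trace zero. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:ig}]
Let $S$ be the Schur complement of $M$ in $\tilde K+\sigma^2I$. It is positive definite, and its diagonal blocks are $S_1,\dots,S_d$. The matrix $W=(I_d\otimes M)^{-1}S$ has positive eigenvalues. By $\log t\le t-1$ and Lemma~\ref{lem:trace},
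\[
\log\det S-d\log\det M=\log\det W\le\tr W-Nd=(\kappa-d)\,p(X).
\]
Therefore
\[
\log\det(\tilde K+\sigma^2I)=\log\det M+\log\det S\le(d+1)\log\det M+(\kappa-d)\,p(X).
\]
Subtracting $N(d+1)\log\sigma^2$ and halving gives the first inequality in \eqref{eq:ig}. Applying $t/(1+t)\le\log(1+t)$ to the eigenvalues of $\sigma^{-2}K$ gives $0\le p(X)\le2\,\IG(X)$, and the second inequality follows. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:higher}]
We pass to scaled coordinates, so that $\Lambda=I$. For $a\le N$ and every multi-index $\alpha$, let $Y_{a,\alpha}$ be the noisy observation of $H_\alpha f(x_a)$. The independent noise makes these variables linearly independent. We give their algebraic span the covariance inner product.

\emph{Step 1: two adjoint operators.} For $j\le d$, define linear maps on this span by
\begin{align*}
A_jY_{a,\alpha}&=x_{aj}Y_{a,\alpha}+\sqrt{\alpha_j}\,Y_{a,\alpha-e_j},\\
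A_j^+Y_{a,\alpha}&=x_{aj}Y_{a,\alpha}+\sqrt{\alpha_j+1}\,Y_{a,\alpha+e_j},
\end{align*}
where $e_j$ is the $j$th unit vector and a term with coefficient zero is omitted. Direct computation gives $A_jA_j^+-A_j^+A_j=I$. By the definition of $H_\alpha$, the covariances have the generating function
\[
g_{ab}(u,v)=\sum_{\alpha,\beta}\frac{u^\alpha v^\beta}{\sqrt{\alpha!\,\beta!}}\langle Y_{a,\alpha},Y_{b,\beta}\rangle
=M_{ab}\,e^{\,u\cdot v-(x_a-x_b)\cdot(u-v)} .
\]
Here the noise contributes $\sigma^2e^{u\cdot v}$ when $a=b$. This function satisfies
\[
(x_{aj}+\partial_{u_j})\,g_{ab}=(x_{bj}+v_j)\,g_{ab}.
\]
Comparing coefficients gives $\langle A_j^+Y_{a,\alpha},Y_{b,\beta}\rangle=\langle Y_{a,\alpha},A_jY_{b,\beta}\rangle$. Together with the commutation relation, this yields $\|A_j^+y\|^2=\|y\|^2+\|A_jy\|^2$ for all $y$ in the span.

\emph{Step 2: a trace identity.} Let $E_r$ be spanned by the $Y_{a,\alpha}$ with $|\alpha|\le r$, let $E_{-1}=\{0\}$, and let $P_r$ be the orthogonal projection onto $E_r$. The space $E_r$ is invariant under $A_j$. The restriction $T=A_j|_{E_r}$ has adjoint $T^*=P_rA_j^+|_{E_r}$. Thus, for $y\in E_r$,
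\[
\|(I-P_r)A_j^+y\|^2=\|y\|^2+\|Ty\|^2-\|T^*y\|^2 .
\]
Sum this over an orthonormal basis of $E_r$. The last two terms cancel, so the squared Hilbert--Schmidt norm of $(I-P_r)A_j^+$ on $E_r$ is $\dim E_r=N\binom{r+d}{d}$.

For $|\alpha|=r$, put $Z_{a,\alpha}=(I-P_{r-1})Y_{a,\alpha}$. These vectors form a basis of the orthogonal complement of $E_{r-1}$ in $E_r$. Let $G_r$ be their Gram matrix, of size $ND_r$. The map $(I-P_r)A_j^+$ vanishes on $E_{r-1}$ and sends $Z_{a,\alpha}$ to $\sqrt{\alpha_j+1}\,Z_{a,\alpha+e_j}$. Define $R_j:\R^{ND_{r+1}}\to\R^{ND_r}$ by $(R_jc)_{a,\alpha}=\sqrt{\alpha_j+1}\,c_{a,\alpha+e_j}$. The images of the $Z_{a,\alpha}$ have Gram matrix $R_jG_{r+1}R_j^T$, and so
\begin{equation}\label{eq:sumrule}
\tr\big(G_r^{-1}R_jG_{r+1}R_j^T\big)=N\binom{r+d}{d}=\frac{r+d}{d}\,ND_r .
\end{equation}

\emph{Step 3: determinants.} We have $\sum_jR_jR_j^T=(r+d)I$ and $\sum_jR_j^TR_j=(r+1)I$. Put $\Phi(G)=(r+d)^{-1}\sum_jR_jGR_j^T$. This map preserves positive semidefiniteness and satisfies
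\[
\Phi(I)=I,\qquad \tr\Phi(G)=\frac{r+1}{r+d}\tr G=\frac{D_r}{D_{r+1}}\tr G .
\]
By \eqref{eq:sumrule}, the positive eigenvalues of $G_r^{-1}\Phi(G_{r+1})$ have mean one. Hence $\log\det\Phi(G_{r+1})\le\log\det G_r$.

Write the spectral decomposition $G_{r+1}=\sum_i\lambda_i\Pi_i$. For a unit vector $w$, the weights $w^T\Phi(\Pi_i)w$ are non-negative and sum to one. Jensen's inequality gives $\log(w^T\Phi(G_{r+1})w)\ge w^T\Phi(\log G_{r+1})w$. Summing over an orthonormal eigenbasis of $\Phi(G_{r+1})$, we obtain
\[
\log\det G_r\ \ge\ \log\det\Phi(G_{r+1})\ \ge\ \frac{D_r}{D_{r+1}}\log\det G_{r+1}.
\]
Since $J_r-J_{r-1}=\frac12\log\det G_r-ND_r\log\sigma$, the monotonicity follows. Summing over orders gives the bound on $J_r$, because $J_0=\IG(X)$. If all points coincide, the $H_\alpha f(x_1)$ are independent standard normal variables and each contributes $\frac12\log(1+N\sigma^{-2})=\IG(X)$. \qed
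\end{proof}

\begin{proof}[Proposition~\ref{prop:convex}]
\emph{Reduction.} In scaled coordinates, the noise covariance of one query is $\sigma^2\diag(1,\ell_1^2,\dots,\ell_d^2)$, which lies between two fixed multiples of $I$. Information gain is monotone in the noise covariance, and the claimed asymptotics do not involve $\sigma$. So we may take $\Lambda=I$. The case $q=0$ follows from \eqref{eq:siteig} below. For $q\ge1$, a rigid motion gives $[0,\rho]^q\times\{0\}\subset\mathcal X\subset\R^q\times\{0\}$ for some $0<\rho\le1$.

On this subspace, each $\partial_jf$ with $j>q$ has covariance $k$. It is uncorrelated with $f$ and with the other partial derivatives, because those covariances contain the factor $x_j-x_j'=0$. Hence $\IGd(X)$ equals $(d-q)\IG(X)$ plus the information gain with gradients of the $q$-dimensional problem. The latter is at least $\IG(X)$. It therefore suffices to prove, for $q=d\ge1$, that
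\[
\tilde\gamma_N\le(1+o(1))\Psi\quad\text{and}\quad\gamma_N\ge(1-o(1))\Psi,\qquad\Psi=\frac{L^{d+1}}{2(d+1)!(\log L)^d},
\]
where $L=\log N$. Put $m=\lfloor L/\log L\rfloor$. Constants $C$ below do not depend on $N$.

\emph{Upper bound.} We use a feature expansion, as in \cite{seeger,yu}. With $\phi_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ we have $\tilde K=\sum_\alpha w_\alpha w_\alpha^T$, where $w_\alpha$ lists the values and gradients of $\phi_\alpha$ on the design. Subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices gives
\[
2\,\IGd(X)\le\sum_\alpha\log(1+\sigma^{-2}\|w_\alpha\|^2).
\]
Let $|\alpha|=r$. As $\mathcal X$ is bounded, $\sigma^{-2}\|w_\alpha\|^2\le NC^{r+1}/\alpha!$. The exponential series gives
\begin{equation}\label{eq:factorial}
m^{|\alpha|}/\alpha!\le e^{dm}.
\end{equation}
Thus $\sigma^{-2}\|w_\alpha\|^2\le e^{A-rB}$, where $A=L+dm+\log C\sim L$ and $B=\log(m/C)\sim\log L$. Now use $\log(1+e^t)\le\max\{t,0\}+e^{-|t|}$ and $D_r\sim r^{d-1}/(d-1)!$. We get
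\[
2\tilde\gamma_N\le\sum_{r\le A/B}D_r(A-rB)+O\big((A/B)^{d-1}\big)=(1+o(1))\frac{A^{d+1}}{(d+1)!\,B^d},
\]
which is $(2+o(1))\Psi$.

\emph{Lower bound.} Put $h=\rho/m$. Take the $D=\binom{m+d}{d}$ sites $h\alpha$ with $|\alpha|\le m$, and repeat each $\lfloor N/D\rfloor$ times. Let $K_D$ be the kernel matrix of the distinct sites and $s=\sigma^{-2}\lfloor N/D\rfloor$. Then
\[
2\gamma_N\ge\log\det(I+sK_D)\ge D\log s+\log\det K_D .
\]
Order the sites by non-decreasing $|\alpha|$. Then $\det K_D=\prod_\alpha v_\alpha$, where $v_\alpha$ is the variance of $f(h\alpha)$ given the exact values at the earlier sites. The function
\[
g_\alpha(x)=e^{-\|x\|^2/2}\prod_{j=1}^d\ \prod_{0\le i<\alpha_j}(x_j-ih)
\]
vanishes at $h\beta$ unless $\beta\ge\alpha$ in every coordinate. So it vanishes at all earlier sites. Its polynomial factor contains only monomials $x^\beta$ with $\beta\le\alpha$, and the absolute values of its coefficients sum to at most $2^{|\alpha|}$. By \eqref{eq:fock}, $\|g_\alpha\|_{\mathcal H_1}\le2^{|\alpha|}\sqrt{\alpha!}$. Also $g_\alpha(h\alpha)\ge e^{-1/2}h^{|\alpha|}\alpha!$. Using \eqref{eq:factorial},
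\[
v_\alpha\ge e^{-1}(h/2)^{2|\alpha|}\alpha!\ge e^{-Cm}m^{-|\alpha|}.
\]
The mean of $|\alpha|$ over the sites is $md/(d+1)$, by symmetry among $\alpha_1,\dots,\alpha_d$ and $m-|\alpha|$. Hence
\[
2\gamma_N\ge D\Big(\log s-\frac{d}{d+1}\,m\log m-Cm\Big).
\]
Since $D\sim m^d/d!$, $\log s\sim L$ and $m\log m\sim L$, the right side is $(2+o(1))\Psi$. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:greedy}]
We adapt the recursion of \cite{nemhauser}. Let $Z$ attain $\gamma_{nt}$, and split it into $t$ batches of size $n$. For $0\le i<t$, let $\Sd^{(i)}(\cdot)$ be the predictive covariance after round $i$, and let $B_{i+1}$ be the next batch selected. Noisy values at $Z$ are no more informative than those values together with all the data at $X_i$. Hence
\begin{align*}
\gamma_{nt}&\le\IGd(X_i)+\tfrac12\log\det\big(I+\sigma^{-2}\Sd^{(i)}(Z)\big)\\
&\le\IGd(X_i)+\tfrac t2\log\det\big(I+\sigma^{-2}\Sd^{(i)}(B_{i+1})\big)\\
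&\le\IGd(X_i)+t\,\big(\IGd(X_{i+1})-\IGd(X_i)\big).
\end{align*}
The second line uses Fischer's inequality \cite[Sect.~7.8]{horn} and rule~\eqref{eq:rule}. The third holds because round $i+1$ observes gradients as well as values. Thus $\gamma_{nt}-\IGd(X_{i+1})\le(1-1/t)(\gamma_{nt}-\IGd(X_i))$. Iterating from $\IGd(X_0)\ge0$ gives the first claim, and Theorem~\ref{thm:ig} gives the second. \qed
\end{proof}

\subsection{Lower Bound on the Predictive Covariance Matrix}\label{app:cov}

\begin{proof}[Theorem~\ref{thm:cov}]
Let $s(\cdot,\cdot)$ be the predictive covariance function without gradients at stretch $\sqrt2$, and put $s_i=s(\cdot,z_i)\in\mathcal H_{\sqrt2}$. Its reproducing property reads
\begin{equation}\label{eq:repr}
s(z_i,z_{i'})=\langle s_i,s_{i'}\rangle_{\mathcal H_{\sqrt2}}+\sigma^{-2}\sum_{a=1}^Ns_i(x_a)s_{i'}(x_a).
\end{equation}
Fix $w\in\R^n$ and let $\mu=w^T(\Sigma_{\sqrt2}\circ\Sigma_{\sqrt2})w$. We must show $w^T\Sd w\ge c_\Lambda\mu$, and may assume $\mu>0$. Define
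\[
F=\sum_iw_i\,s_i\otimes s_i,\qquad g=\sum_iw_i\,s_i^2,\qquad h_a=\sum_iw_i\,s_i(x_a)\,s_i .
\]
Square \eqref{eq:repr}, multiply by $w_iw_{i'}$ and sum over $i,i'$. This gives
\begin{equation}\label{eq:tensor}
\mu=\|F\|^2+2\sigma^{-2}\sum_a\|h_a\|_{\mathcal H_{\sqrt2}}^2+\sigma^{-4}\sum_{a,b}F(x_a,x_b)^2 ,
\end{equation}
where $\|F\|$ is the tensor product norm. The function $g$ is the restriction of $F$ to the diagonal, so $\|g\|_{\mathcal H_1}\le\|F\|$.

At a fixed point $x$, the functionals $h\mapsto h(x)$ and $h\mapsto\sqrt2\,\ell_j\partial_jh(x)$, $j\le d$, are orthonormal on $\mathcal H_{\sqrt2}$. Moreover $h_a(x_a)=g(x_a)$ and $\nabla h_a(x_a)=\frac12\nabla g(x_a)$. Bessel's inequality gives
\[
2\|h_a\|_{\mathcal H_{\sqrt2}}^2\ge2g(x_a)^2+\sum_j\ell_j^2\big(\partial_jg(x_a)\big)^2 .
\]
Inserting both bounds in \eqref{eq:tensor} and dropping its last term, we find
\[
\mu\ge c_\Lambda\tilde Q(g),\qquad\tilde Q(g)=\|g\|_{\mathcal H_1}^2+\sigma^{-2}\sum_a\big(g(x_a)^2+\|\nabla g(x_a)\|^2\big).
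\]
Finally, $\sum_iw_ig(z_i)=\mu$, so $g\ne0$. Formula \eqref{eq:var} yields $w^T\Sd w\ge\mu^2/\tilde Q(g)\ge c_\Lambda\mu$. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:criteria}]
All three criteria are monotone in the L\"owner order. Let $A=\Sigma_{\sqrt2}$. The inequalities of Oppenheim and Hadamard \cite[Sect.~7.8]{horn} give $\det(A\circ A)\ge\det A\prod_iA_{ii}\ge(\det A)^2$. Cauchy--Schwarz gives $\tr(A\circ A)\ge(\tr A)^2/n$. Testing $A\circ A$ on the all-ones vector gives $\lambda_{\max}(A\circ A)\ge\|A\|_F^2/n\ge\lambda_{\max}(A)^2/n$. \qed
\end{proof}

\section{Extremal Examples}\label{app:examples}

\subsection{Repeated Measurements at One Point}

Let all $N$ design points equal $x_1$, and put $s=N\sigma^{-2}$ and $u=\Lambda^{-1/2}(x-x_1)$. The value and the partial derivatives at $x_1$ are independent, so
\begin{equation}\label{eq:siteig}
\IG=\tfrac12\log(1+s),\qquad\IGd=\IG+\tfrac12\sum_j\log(1+s\ell_j^{-2}),
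\end{equation}
\begin{equation}\label{eq:sitevar}
\tilde V(x)=1-e^{-\|u\|^2}\Big(\frac{s}{s+1}+\sum_j\frac{s\,u_j^2}{s+\ell_j^2}\Big),\qquad
V_\theta(x)=1-\frac{s\,e^{-\|u\|^2/\theta^2}}{s+1}.
\end{equation}

\begin{proof}[Proposition~\ref{prop:site}]
By \eqref{eq:siteig}, the ratio $\IGd/\IG$ tends to $1+d$ as $N\to\infty$ with $\sigma$ fixed. It tends to $1+\kappa$ as $\sigma\to\infty$ with $N$ fixed. With Theorem~\ref{thm:ig}, this proves (a).

For (b), let $r=\|u\|$. As $N\to\infty$, the variances in \eqref{eq:sitevar} tend to $1-(1+r^2)e^{-r^2}$ and $1-e^{-r^2/\theta^2}$. As $r\to0$, these limits are asymptotic to $r^4/2$ and $r^2/\theta^2$. Choose $r$ small and then $N$ large. \qed
\end{proof}

\subsection{Measurements along a Curve}

We use Carlson's theorem \cite[Sect.~9.2]{boas} in the following form. An entire function of exponential type is identically zero if it vanishes at all integers and is $O(e^{c|y|})$ on the imaginary axis $\{iy\}$ for some $c<\pi$.

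\begin{proof}[Theorem~\ref{thm:curve}]
We work in scaled coordinates.

(a) The function
\[
g_0(u)=e^{-\|u\|^2/(2\theta^2)}\big(u_2e^{au_1^2/2}-e^{-au_1^2/2}\big)
\]
vanishes exactly on $\Gamma$. By \eqref{eq:fock} and $a\theta^2<1$,
\[
\|g_0\|_{\mathcal H_\theta}^2=(1+\theta^2)\sum_{m\ge0}\binom{2m}{m}\Big(\frac{a\theta^2}{2}\Big)^{2m}=\frac{1+\theta^2}{\sqrt{1-a^2\theta^4}}<\infty .
\]
So \eqref{eq:var} gives $V_\theta(x)\ge g_0(x)^2/\|g_0\|_{\mathcal H_\theta}^2>0$ for all $N$ and all $x\notin\Gamma$.

(b) The variances $\tilde V$ are continuous in $x$ and non-increasing in $N$. By Dini's theorem it suffices to prove pointwise convergence. Suppose that $\tilde V(x)\ge v>0$ for all $N$. By \eqref{eq:var} there are $g_N\in\mathcal H_1$ with $g_N(x)=1$ and $\tilde Q(g_N)\le1/v$, where $\tilde Q$ uses the first $N$ points. A subsequence converges weakly in $\mathcal H_1$ to some $g$. Values and derivatives are bounded functionals, so
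\[
g(x)=1,\qquad\sum_{i\ge1}\big(g(x_i)^2+\|\nabla g(x_i)\|^2\big)<\infty .
\]
Let $\Omega$ be the relatively open subset of $\Gamma$ in the hypothesis. It has no isolated points, so each of its points is the limit of a subsequence of $(x_i)$. Hence $g$ and $\nabla g$ vanish on $\Omega$.

Write $g(u)=e^{-\|u\|^2/2}F(u)$ as in \eqref{eq:fock}. Then $F$ and $\partial_1F$ vanish on $\Omega$. Substituting $z_2=e^{-az_1^2}$ in either one gives an entire function of the other $d-1$ variables that vanishes on an open subset of $\R^{d-1}$. So $F$ and $\partial_1F$ vanish on the whole complex hypersurface $z_2=e^{-az_1^2}$.

Fix $t>0$ and real $z_3,\dots,z_d$, and put $\varphi(z)=F(z,e^{-at},z_3,\dots,z_d)$. Then $|\varphi(z)|\le Ce^{|z|^2/2}$, and both $\varphi$ and $\varphi'$ vanish whenever $z^2\in t+(2\pi i/a)\mathbb Z$. Split $\varphi$ into its even and odd parts:
\[
\varphi(z)=\varphi_0(z^2)+z\,\varphi_1(z^2).
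\]
Each $\varphi_b$, $b\in\{0,1\}$, is entire with $|\varphi_b(w)|\le C'e^{|w|/2}$. Each vanishes to order at least two on $t+(2\pi i/a)\mathbb Z$, since this set avoids the origin. Therefore
\[
\psi(\zeta)=\frac{\varphi_b(t+2\pi i\zeta/a)}{\sin\pi\zeta}
\]
is entire and vanishes at all integers. Its numerator is $O(e^{\pi|\zeta|/a})$. Its denominator is bounded away from zero outside the discs of radius $1/4$ around the integers. With the maximum principle inside those discs, this shows that $\psi$ has exponential type.

On the imaginary axis, $\psi(iy)=O(e^{(\pi/a-\pi)|y|})$, and $\pi/a-\pi<\pi$ because $a>1/2$. Carlson's theorem gives $\psi\equiv0$. Thus $\varphi\equiv0$ for every choice of $t,z_3,\dots,z_d$. So $F$ vanishes on an open subset of $\R^d$ and hence everywhere. This contradicts $g(x)=1$. \qed
\end{proof}

\subsection{A Run That Never Moves}

\begin{proof}[Proposition~\ref{prop:stuck}]
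By stationarity, all one-point designs have the same information gain. Fischer's inequality gives $\tilde\gamma_N\le N\,\IGd(x_1)\le N\,\IGd(X)$. So the ratio is always at least $1/N$.

For the converse, take $\sigma^2=3N$ and $\Lambda=\ell^2I$ with $\ell\le1/\sigma$. Let $\mathcal X$ be a ball of diameter $\ell$, so that its diameter in scaled coordinates is one. Suppose that the first $t$ queries, $1\le t<N$, were all at $x_1$. With $r=\|x-x_1\|/\ell\le1$, formula \eqref{eq:sitevar} becomes
\[
\tilde V(x)=1-e^{-r^2}(A+Br^2),\qquad A=\frac t{t+\sigma^2}\le\frac14,\quad B=\frac t{t+\sigma^2\ell^2}\ge\frac12 .
\]
For $0<r\le1$ we have $A+Br^2\ge A(1+2r^2)>Ae^{r^2}$. So $x_1$ is the unique maximiser of $\tilde V$. By induction all $N$ queries are at $x_1$, and \eqref{eq:siteig} gives $\IGd(X)=d\log(1/\ell)+O(1)$ as $\ell\to0$.

Now fix $N$ distinct points of the ball in scaled coordinates. Let $G$ be the covariance matrix of the $Nd$ partial derivatives at these points, taken in the same coordinates. It does not depend on $\ell$. It is non-singular, because by \eqref{eq:fock} and polynomial Hermite interpolation the derivative functionals are linearly independent on $\mathcal H_1$. Hence
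\[
\tilde\gamma_N\ge\tfrac12\log\det(\sigma^{-2}\ell^{-2}G)=Nd\log(1/\ell)-O(1).
\]
The ratio therefore tends to $1/N$ as $\ell\to0$. \qed
\end{proof}

\subsection{Other Kernels}

\begin{proof}[Proposition~\ref{prop:kernels}]
(a) Sufficiency is Theorem~\ref{thm:ig}. For necessity, take two points at distance $r$ along the first axis. Put $t=r^2/2$ and $\varphi(t)=\mathbb E\,e^{-\tau t}$. Group the entries of $\tilde K$ by point. Its diagonal blocks are identity matrices, so $\tr\tilde K=(d+1)\tr K$. Up to sign, the entries of an off-diagonal block are $\varphi$ once, $r\varphi'$ twice, $\varphi'+r^2\varphi''$ once, $\varphi'$ a further $d-1$ times, and otherwise zero. Expanding the log-determinants as $\sigma\to\infty$ gives
\begin{align*}
\IGd-(d+1)\IG&=-\tfrac14\sigma^{-4}\big(\|\tilde K\|_F^2-(d+1)\|K\|_F^2\big)+O(\sigma^{-6})\\
&=-\tfrac12\sigma^{-4}\Delta(t)+O(\sigma^{-6}),
\end{align*}
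where
\[
\Delta(t)=4t\varphi'^2+d(\varphi'^2-\varphi^2)+4t\varphi''(\varphi'+t\varphi'').
\]
Let $b=\mathbb E\,\tau^2\in[1,\infty]$. As $t\downarrow0$, monotone convergence gives
\[
\varphi'\to-1,\qquad\frac{1-\varphi}{t}\to1,\qquad\frac{1+\varphi'}{t}\to b,\qquad\varphi''\to b,
\]
and dominated convergence gives $t\varphi''\to0$. Hence $\Delta(t)/t\to2(d+2)(1-b)$, possibly $-\infty$. If $\tau$ is not almost surely equal to $1$, then $b>1$. So $\Delta(t)<0$ for small $t$, and the inequality fails for large $\sigma$.

(b) Janz et al.\ \cite[Cor.~7]{janz} proved $\gamma_N\le CN^{d/(2\nu+d)}$. It remains to show $\tilde\gamma_N\ge cN^{d/(2\nu+d-2)}$, for which we use a standard bump construction. The native space is the Sobolev space $H^{\nu+d/2}(\R^d)$ with an equivalent norm \cite[Ch.~10]{wendland}. Fix a smooth $\psi$ supported in the open unit ball with $\partial_1\psi(0)=1$. Take a grid of $m^d$ sites in $[0,1]^d$ with spacing $h=1/m$.

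For a site $z$, the function $h\,\psi((\cdot-z)/h)$ has squared norm at most $Ch^{2-2\nu}$. Its first partial derivative is one at $z$ and zero at the other sites. So the variance of $\partial_1f(z)$, given $\partial_1f$ at any set of other sites, is at least $c'h^{2\nu-2}$. The covariance matrix of these $m^d$ derivatives thus has determinant at least $(c'h^{2\nu-2})^{m^d}$. Repeating each site $\lfloor N/m^d\rfloor$ times gives
\[
\tilde\gamma_N\ge\tfrac12m^d\log\big(c'\sigma^{-2}\lfloor N/m^d\rfloor\,m^{2-2\nu}\big).
\]
Choose $m=\lfloor\varepsilon N^{1/(2\nu+d-2)}\rfloor$ with $\varepsilon>0$ small. For large $N$ the logarithm is at least one, so $\tilde\gamma_N\ge m^d/2$. \qed
\end{proof}

\end{document}
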